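\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\psis}{\textsc{psis}}
\newcommand{\psp}{\textsc{psis}_{\textsc{sp}}}

\begin{document}

\title{An Elementary Proof of the Oracle Property in a Semiparametric Clusterwise Index Distribution Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the theorem of Teng and Chiang that their separation penalty estimator equals the oracle estimator with probability tending to one. We regard the loss as a function of the $n$ index values and show that its partial derivatives are bounded near the truth. This one estimate makes the penalty exact and controls the main term of the oracle score. The rate of the oracle estimator then follows from a projection inequality and a comparison with a noise-free criterion. No limit of a derivative of the kernel estimator is computed, and no $U$-process theory is used. The argument also accounts for the ends of the index support, which the original proof leaves untreated.
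\end{abstract}

\section{Introduction}

In economic and biomedical data, the effect of covariates on a response often differs between unobserved subpopulations. One way to find them is to give each subject its own coefficients and penalize their dispersion, either through pairwise differences (Ma and Huang, 2017) or through distances to a few centers (Tang, Xue, and Qu, 2021). Teng and Chiang (2025), abbreviated TC below, combined a penalty of the second kind with the single-index distribution criterion of Chiang and Huang (2012). Their main result, Theorem 1, says that the penalized estimator coincides, with probability tending to one, with the estimator that knows the cluster labels. Their December 2026 revision makes explicit that this is a statement about a neighborhood of the true coefficients.

The proof in TC has three stages. It first expands the kernel estimator and its first two derivatives uniformly, using Euclidean classes (Pakes and Pollard, 1989). It then analyzes the oracle score and Hessian in the tradition of Ichimura (1993) and H\"ardle, Hall, and Ichimura (1993), using maximal inequalities for degenerate $U$-processes (Sherman, 1994). Finally, as in Ma and Huang (2017), it compares the subject coefficients with their cluster averages, which requires another round of kernel expansions. The same comparison is used for related models by Teng et al.\ (2026a, 2026b). We know of no other proof of the theorem.

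Our proof rests on three observations. First, the loss has bounded partial derivatives in the index values. The exact penalty principle (Zangwill, 1967; Clarke, 1983, Proposition 2.4.3) then removes the subject coefficients in one inequality. Second, the same bound controls the oracle score once we condition on the indices and responses and let the covariates supply the randomness. This decomposition of a single-index score also appears, for a different criterion under Gaussian design, in Xu et al.\ (2026, Section 4.1). Third, no function of a wrong index predicts better than the conditional expectation given that index. This gives both consistency and curvature, so no Hessian is needed. The only concentration results we use are McDiarmid's inequality and the root-$n$ rate of an empirical distribution function.

Section~\ref{sec:model} recalls the model and the estimators. Section~\ref{sec:oracle} states the result and relates it to that of TC, and Section~\ref{sec:disc} discusses its scope. The assumptions and proofs are in the Appendix. References to the assumptions and lemmas of TC are to the September 2025 version.

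\section{Modeling and Separation Penalty Estimation}\label{sec:model}

Let $(X_i,C_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,C,Y)$. Here $X\in\mathbb R^p$ is a covariate vector, $C\in\{1,\dots,k\}$ is an unobserved label, and $Y$ is a real response. Put $Z=(1,X^\top)^\top$, and write $F$ and $\hF$ for the true and empirical distribution functions of $Y$.

\subsection{Clusterwise Index Distribution Model}

The model is
\[
P(Y\le y\mid X,C)=G(y,T),\qquad T=\gamma_C^{\mathrm o\top}Z,
\]
with $G$ unknown and $\gamma^{\mathrm o}_1,\dots,\gamma^{\mathrm o}_k$ fixed and distinct. Every candidate $\gamma=(\gamma_1,\dots,\gamma_k)$ obeys the normalization $(\gamma_{10},\gamma_{11})=(0,1)$, and some coordinates may be declared common to all clusters. Let $\theta\in\Theta$ collect the free coordinates of $\gamma-\gamma^{\mathrm o}$, and identify $\gamma$ with $\theta$. Then
\[
\gamma_C^\top Z=T(\theta):=T+\theta^\top W,
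\]
where $W$ is a function of $(X,C)$, denoted $W_*$ in TC.

\subsection{Separation Penalty and Oracle Estimators}

Let $K$ be an even kernel with integral one, support in $[-1,1]$, and a Lipschitz derivative on $\mathbb R$. Up to scale, this covers the twice continuously differentiable kernels of TC. For a bandwidth $h$ and $t\in\mathbb R^n$, put $u_{ij}=(t_j-t_i)/h$ and
\[
L(t)=\frac12\sum_{i=1}^n\int\bigg(I(Y_i\le y)-\frac{\sum_{j\ne i}K(u_{ij})I(Y_j\le y)}{\sum_{j\ne i}K(u_{ij})}\bigg)^2d\hF(y).
\]
The subject coefficients $\beta=(\beta_1,\dots,\beta_n)$ share the common coordinates of $\gamma$, so those coordinates cancel in $\beta_i-\gamma_\ell$. The penalized and oracle criteria are
\begin{align*}
\psp(\beta,\gamma;\lambda)&=L(\beta_1^\top Z_1,\dots,\beta_n^\top Z_n)+\lambda\sum_{i=1}^n\min_\ell\|\beta_i-\gamma_\ell\|_1,\\
\psis(\gamma)&=L(\gamma_{C_1}^\top Z_1,\dots,\gamma_{C_n}^\top Z_n).
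\end{align*}
An \emph{oracle pair} $(\widehat\beta^{or},\widehat\gamma)$ consists of a minimizer $\widehat\gamma$ of $\psis$ over all of $\Theta$ and the coefficients $\widehat\beta^{or}_i=\widehat\gamma_{C_i}$. Define
\[
\mathcal N(\rho)=\Big\{(\beta,\gamma):\max_i\|\beta_i-\gamma^{\mathrm o}_{C_i}\|_1\le\rho,\ \max_\ell\|\gamma_\ell-\gamma^{\mathrm o}_\ell\|_1\le\rho\Big\}.
\]
Assumption A6 of TC specifies the region $B_n\times\Gamma_n=\mathcal N(\phi_n)$, where $\phi_n=\phi_0\sqrt{\log n/n}$ and $\phi_0>0$. The separation penalty estimator $(\widehat\beta^\lambda,\widehat\gamma^\lambda)$ of their theorem minimizes $\psp$ over this region.

\section{Oracle Property}\label{sec:oracle}

Let $f_\theta$ be the density of $T(\theta)$ and $f=f_0$. Regard $m(v)=G(\cdot,v)$ and $m'(v)=\partial_vG(\cdot,v)$ as elements of $L^2(F)$, with norm $\|\cdot\|$. We measure the smoothing bias by $b_n$, where
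\[
b_n^2=h^4+h^2\,\E\big[\|m'(T)\|^2\omega(T)^2\big],\qquad
\omega(v)=\int_{-1}^1|f(v+hu)-f(v)|\,du.
\]
Appendix~\ref{app:ass} lists the conditions C1--C4 that we use. It also checks that the assumptions of TC, as applied there, give both C1--C4 and $b_n=O(h^2)$.

\subsection{Main Result}

\begin{thm}\label{thm}
Under C1--C4 there is a constant $c_0$ with the following property. Suppose that $n^{-1/2}+b_n^2=o(\rho_n)$ and $\rho_n\le h^2$. Then, with probability tending to one and simultaneously for all $\lambda\ge c_0$, the minimizers of $\psp$ over $\mathcal N(\rho_n)$ are exactly the oracle pairs, and they are interior points of $\mathcal N(\rho_n)$.
\end{thm}

\begin{cor}\label{cor}
Assume C1--C4 and $\lambda\ge c_0$.
\begin{enumerate}
\item[(a)] (Theorem 1 of TC.) If $b_n=O(h^2)$, or more generally if $b_n^2=o(\phi_n)$, then for every $\phi_0>0$,
\[
P\big(\widehat\beta^\lambda=\widehat\beta^{or}\big)\longrightarrow1
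\quad\text{and}\quad
P\big(\widehat\gamma^\lambda=\widehat\gamma\big)\longrightarrow1 .
\]
\item[(b)] With no condition on $b_n$, the following holds with probability tending to one. Every oracle pair is a local minimizer of $\psp$, and every point of $B_n\times\Gamma_n$ that is not an oracle pair has a strictly larger value.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:thm} for both statements.
\end{proof}

\begin{rem}
TC define their estimators as \emph{the} minimizers, and part (a) follows this convention. If there are ties, it says that the two sets of minimizers agree. As in the proof in TC, the constant $c_0$ of their assumption A7 is a threshold that depends on the model. Since Theorem~\ref{thm} is uniform in $\lambda\ge c_0$, it permits a data-driven $\lambda$ in that range.
\end{rem}

\subsection{The Ends of the Index Support}\label{sec:ends}

TC expand $f_\theta$ over every kernel window, which gives $b_n=O(h^2)$. Strictly speaking, a compactly supported density that is bounded away from zero on its support must jump at the ends. We therefore also consider the reading in which each support is an interval, smoothness is assumed only on that interval, and $K\ge0$.

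Conditions C1--C4 still hold under this reading, and so does Corollary~\ref{cor}(b). Moreover, $\omega=O(1)$ within distance $h$ of the ends and $\omega=O(h)$ elsewhere on the support. Hence $b_n^2=O(h^3)$ always, and $b_n=O(h^2)$ if $m'$ vanishes at both ends. The uniform $O(h^2)$ bias bound in Lemma A.1 of TC requires this vanishing, because the bias at an end is $\pm2hm'\int_0^1uK(u)\,du+O(h^2)$. Thus Corollary~\ref{cor}(a) applies whenever that bias bound is true. It also applies for arbitrary slopes at the ends if $nh^6=O(1)$. Outside these cases its conclusion can be false.

\begin{prop}\label{prop}
There is a model satisfying the assumptions of TC, with smoothness on the support only and $h=n^{-1/7}$, in which the probability that $B_n\times\Gamma_n$ contains an oracle pair tends to zero.
\end{prop}
\begin{proof}
See Appendix~\ref{app:prop}. This result is not used in the proof of Theorem~\ref{thm}.
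\end{proof}

\section{Discussion}\label{sec:disc}

The proof is short because the bandwidths of TC satisfy $\sqrt{\log n/n}=o(h^2)$. Each differentiation of the smoother costs a factor $1/h$, so a bounded differences estimate survives two differentiations. The argument needs no derivatives of the index density and no condition on the score variance. It gives the rate of the oracle estimator but not its limiting distribution, which the oracle property does not require.

The restriction to a neighborhood of the truth cannot be removed, as Teng et al.\ (2026b) also point out. Any rule based on the observed data recovers all $n$ labels with probability at most $\{\E\max_\ell P(C=\ell\mid X,Y)\}^n$, which tends to zero when the clusters overlap. Like the theorem of TC, our result does not assert that an algorithm finds the oracle pair.

\appendix
\section{Appendix}

\subsection{Notation}

Throughout, $n$ is large and $c$ is a positive constant that may change between occurrences. The symbols $O$ and $o$ denote deterministic bounds, uniform in all indices and parameters. Put $\delta_n=\sqrt{\log n/n}$, $z_0=\sup\|Z\|_\infty$, and $H(v)=\E[W\mid T=v]$. The \emph{design} is $(X_i,C_i)_{i\le n}$. Write
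\[
U_i=I(Y_i\le\cdot),\qquad m_i=m(T_i),\qquad \varepsilon_i=U_i-m_i,
\]
and let $U$, $\bm$, $\varepsilon$, $\bT$, and $\bT(\theta)$ be the corresponding $n$-vectors. The inner products of $L^2(F)$ and $L^2(\hF)$ are $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_{\hF}$. For $n$-vectors of functions, $\langle a,a'\rangle_n=n^{-1}\sum_i\langle a_i,a_i'\rangle$, with norm $\|\cdot\|_n$.

Let $S(t)$ and $R(t)$ be the matrices with zero diagonal and off-diagonal entries
\[
S_{ij}=K(u_{ij})/D_i,\qquad R_{ij}=K'(u_{ij})/D_i,\qquad\text{where } D_i=\sum_{j\ne i}K(u_{ij}).
\]
The rows of $S$ sum to one. We abbreviate $S(\bT(\theta))$ to $S(\theta)$, and do the same for other functions of $t$. Matrices are measured in the norm
\[
|A|_*=\max\Big\{\max_i\sum_j|A_{ij}|,\ \max_j\sum_i|A_{ij}|,\ nh\max_{i,j}|A_{ij}|\Big\},
\]
which is submultiplicative and invariant under transposition. A family is \emph{tame} if its parameter ranges over a subset of a fixed bounded Euclidean set and it is Lipschitz in that parameter with constant $n^{O(1)}$.

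\subsection{Assumptions}\label{app:ass}

\begin{itemize}
\item[C1.] $h_\ell n^{-1/5}<h<h_un^{-1/8}$ for positive constants $h_\ell,h_u$. The vector $X$ is bounded, and $\Theta$ is compact with $0$ in its interior.
\item[C2.] The densities $f_\theta$ are uniformly bounded, and $\int K(u)f_\theta(v+hu)\,du\ge c$ for all $\theta\in\Theta$ and all $v$ in the support of $T(\theta)$.
\item[C3.] $H$ and $G(y,\cdot)$ extend from the support of $T$ to functions on $\mathbb R$ whose derivatives are bounded and Lipschitz, uniformly in $y$. Both $\E[W\mid T(\theta)]$ and $\E[m(T)\mid T(\theta)]$ are mean-square continuous in $\theta$.
\item[C4.] $V_2=\E[\|m'(T)\|^2(W-H(T))(W-H(T))^\top]$ is positive definite, and
\[
\Delta(\theta):=\E\big\|m(T)-\E[m(T)\mid T(\theta)]\big\|^2>0\quad\text{for }\theta\ne0.
\]
\end{itemize}

These conditions ask no more than TC do. Condition C1 is contained in their A1 and A2. Their A3 requires Lipschitz continuity in $(v,\theta)$ of $\partial_v^4f_\theta(v)$ and of
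\[
\partial_v^{\,j+2}\,\E\big[G(y,T)^s(W-w)^{\otimes j}\mid T(\theta)=v\big],\qquad s=0,1,\quad j=1,2,
\]
uniformly in $(y,w)$. As usual, we take this to include the derivatives of lower order. The case $(s,j)=(0,1)$ gives the statements about $W$ in C3. Subtracting the case $(1,1)$ at two values of $w$ gives those about $G$.

Their A4 is the lower bound $\inf f_\theta>0$. When A3 is applied over whole kernel windows, as in TC, $f_\theta(v+hu)=f_\theta(v)+O(h)$. This gives C2 and $b_n=O(h^2)$. Under the reading of Section~\ref{sec:ends}, one half of each window lies in the support, so the integral in C2 is at least $\frac12\inf f_\theta$.

The first part of C4 is contained in their A5. By Pythagoras' theorem, the second part is the identifiability condition that they impose in the proof of their Lemma A.2. The separation required in their A7 is automatic for fixed, distinct centers.

We shall repeatedly use
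\begin{equation}\label{small}
\delta_n=o(h^2)\qquad\text{and}\qquad b_n=o(h).
\end{equation}
The first follows from C1. The second holds because $\omega$ is bounded and tends to zero at every Lebesgue point of $f$.

\subsection{Technical Lemmas}

Conditions C1--C4 are in force. We quote two classical facts. First, $\sup_y|\hF(y)-F(y)|=O_p(n^{-1/2})$ (Dvoretzky, Kiefer, and Wolfowitz, 1956). Second, if a function $\xi$ of $n$ independent variables changes by at most $a$ when one variable is changed, then $P(|\xi-\E\xi|>x)\le2\exp\{-2x^2/(na^2)\}$ (McDiarmid, 1989).

Apply the second fact to a tame family $\xi_\tau$ with $a=O(1/n)$. Take a net of $n^{O(1)}$ parameters that approximates the family within $1/n$, and let $x$ be a large multiple of $\delta_n$. A union bound gives
\begin{equation}\label{conc}
\sup_\tau|\xi_\tau-\E\xi_\tau|=O(\delta_n)\quad\text{with probability at least }1-n^{-3}.
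\end{equation}
In particular, the sample means of a bounded tame family with values in $\mathbb R$ or $L^2(F)$ are uniformly within $O(\delta_n)$ of their expectations. To see this, apply \eqref{conc} to the norm of the centered mean, whose expectation is $O(n^{-1/2})$.

Let $\Omega_n$ be the event that this approximation holds for the families
\[
J\Big(\frac{T(\theta)-v}{h}\Big),\qquad K\Big(\frac{T(\theta)-v}{h}\Big)m(T),\qquad \big\|m(T)-g_\theta(T(\theta))\big\|^2 .
\]
Here $\theta\in\Theta$, $v$ lies in the support of $T(\theta)$, $J(u)$ is one of $K$, $uK$, $uK'$, $u^2K'$, $(3-|u|)_+$, and
\[
g_\theta(v)=\frac{\E[K((T(\theta)-v)/h)\,m(T)]}{\E[K((T(\theta)-v)/h)]}.
\]
By C2, the numerator of $g_\theta$ is $O(h)$ and its denominator is at least $ch$, so all these families are bounded and tame. Thus $P(\Omega_n)\to1$, and $\Omega_n$ depends only on the design. \emph{We work on $\Omega_n$ from now on.} At $t=\bT(\theta)$ we then have
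\begin{equation}\label{kern}
\frac1{nh}\sum_{j\ne i}J(u_{ij})=\int J(u)f_\theta(t_i+hu)\,du+o(h).
\end{equation}

\begin{lem}\label{lem:S}
Let $\mathcal T=\{t:\|t-\bT\|_\infty\le z_0h^2\}$. On $\mathcal T\cup\{\bT(\theta):\theta\in\Theta\}$ we have $D_i\ge cnh$. On this set, $S$ and $R$ have norm $O(1)$ and are $O(1/h)$-Lipschitz from $\|\cdot\|_\infty$ to $|\cdot|_*$.
\end{lem}
\begin{proof}
At $t=\bT(\theta)$, \eqref{kern} and C2 give $D_i\ge cnh$ and $\#\{j:|u_{ij}|\le2\}=O(nh)$. Moving from $\bT$ within $\mathcal T$ changes each $u_{ij}$ by $O(h)$, and hence $D_i$ by $O(nh^2)$. So on the whole set, $D_i\ge cnh$ and each row and column has $O(nh)$ nonzero entries, all of size $O(1/(nh))$. Between two points at distance $d$, the numerators change by $O(d/h)$ and $D_i$ by $O(nd)$. Each entry therefore changes by $O(d/(nh^2))$.
\end{proof}

The next lemma is the main estimate.

\begin{lem}\label{lem:grad}
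There is a constant $c_1$ such that $\max_i\sup_{t\in\mathcal T}|\partial_iL(t)|\le c_1$ with probability tending to one.
\end{lem}
\begin{proof}
Let $A$ be $S$, $R$, or $R^\top$, evaluated at $\bT$. Given the design and $Y_l$, the variable $h\sum_jA_{ij}\varepsilon_j(Y_l)$ has differences $O(1/n)$. Its mean is also $O(1/n)$, since only $j=l$ contributes. Apply \eqref{conc}, \eqref{small}, and a union bound over $(i,l)$. With probability tending to one,
\begin{equation}\label{noise}
(S\varepsilon)_i,\ (R\varepsilon)_i,\ (R^\top\varepsilon)_i=O(h)\quad\text{on }\{Y_1,\dots,Y_n\}\text{, for all }i.
\end{equation}
By Lemma~\ref{lem:S}, the three matrices vary by $O(h)$ over $\mathcal T$, so \eqref{noise} holds throughout $\mathcal T$.

Put $M=SU$. Then $h\,\partial_iM_j=R_{ji}(U_i-M_j)$ for $j\ne i$, and $h\,\partial_iM_i=-\sum_jR_{ij}(U_j-M_i)$. Hence
\[
h\,\partial_iL=\sum_jR_{ij}\langle U_i-M_i,U_j-M_i\rangle_{\hF}-\sum_jR_{ji}\langle U_j-M_j,U_i-M_j\rangle_{\hF}.
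\]
The entries $S_{ij}$, $R_{ij}$, and $R_{ji}$ vanish unless $|T_i-T_j|\le2h$, in which case $m_j=m_i+O(h)$. With \eqref{noise}, this gives $M_i=m_i+O(h)$. Both inner products therefore equal $\langle\varepsilon_i,\varepsilon_j\rangle_{\hF}+O(h)$ in every nonzero term, and
\[
h\,\partial_iL=\big\langle\varepsilon_i,(R\varepsilon-R^\top\varepsilon)_i\big\rangle_{\hF}+O(h)=O(h).\qedhere
\]
\end{proof}

To locate the oracle estimator, we separate the loss into signal and noise. Put $r(t)=\bm-S(t)\bm$ and $B=S^\top S-S-S^\top$. Expanding the squares gives
\begin{equation}\label{split}
\frac2nL(t)=\|r(t)\|_n^2+N(B(t))+N(I_n),\qquad
N(A)=\frac1n\sum_{i,j}A_{ij}\big\{\langle U_i,U_j\rangle_{\hF}-\langle m_i,m_j\rangle\big\}.
\end{equation}
The term $N(I_n)$ does not depend on $t$. The derivative of $S$ in a direction $w\in\mathbb R^n$ is
\begin{equation}\label{der}
\partial_wS=P-\mathrm{diag}(P\mathbf 1)\,S,\qquad P_{ij}=R_{ij}(w_j-w_i)/h .
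\end{equation}

\begin{lem}\label{lem:N}
If $A$ depends only on the design and $|A|_*=O(1)$, then $N(A)=O_p(n^{-1/2})$. For a tame family of such matrices, $\sup_\tau|N(A_\tau)|=O_p(\delta_n)$.
\end{lem}
\begin{proof}
The inner product $\langle U_i,U_j\rangle_{\hF}$ is the $\hF$-mass of a half-line. Replacing $\hF$ by $F$ thus changes $N(A)$ by at most $|A|_*\sup_y|\hF(y)-F(y)|$. Make this replacement and condition on the design. The off-diagonal terms have mean zero, and the diagonal terms total $O(1/(nh))=o(n^{-1/2})$. Changing one response changes the sum by $O(1/n)$. McDiarmid's inequality and \eqref{conc} give the two claims.
\end{proof}

\begin{lem}\label{lem:r}
(a) Uniformly on $\Theta$, $\|r(\theta)\|_n\ge c|\theta|-o(h)$.

(b) Let $H_a$ be a coordinate of $H$, let $w_i=H_a(T_i)$, and let $\tilde r=\partial_wr(\bT)$. Then $|\partial_wS(\bT)|_*=O(1)$ and $\|r(0)\|_n+\|\tilde r\|_n=O_p(b_n)$.
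\end{lem}
\begin{proof}
(a) By C3, $m(T)=m(T(\theta))-m'(T(\theta))\,\theta^\top W+O(|\theta|^2)$. Therefore
\[
m(T)-\E[m(T)\mid T(\theta)]=-m'(T(\theta))\,\theta^\top\big(W-\E[W\mid T(\theta)]\big)+O(|\theta|^2),
\]
and $\Delta(\theta)=\theta^\top V_2\theta+o(|\theta|^2)$ as $\theta\to0$. Away from zero, $\Delta$ is continuous and positive. By compactness, $\Delta(\theta)\ge c|\theta|^2$ on $\Theta$.

On $\Omega_n$ we have $(S(\theta)\bm)_i=g_\theta(T_i(\theta))+O(\delta_n/h)$ in $L^2(F)$. Also,
\[
\frac1n\sum_i\|m_i-g_\theta(T_i(\theta))\|^2\ge\E\|m(T)-g_\theta(T(\theta))\|^2-O(\delta_n)\ge\Delta(\theta)-O(\delta_n),
\]
because the conditional expectation is the best predictor based on $T(\theta)$. Take square roots and use \eqref{small}.

(b) Evaluate everything at $\bT$. Since $H_a$ is Lipschitz, the matrix $P$ in \eqref{der} has norm $O(1)$. This proves the first claim. Next,
\begin{equation}\label{rr}
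r_i=-\sum_jS_{ij}(m_j-m_i),\qquad \tilde r_i=-\sum_jP_{ij}(m_j-m_i)-(P\mathbf 1)_i\,r_i .
\end{equation}
Insert $m_j-m_i=hu_{ij}m'(T_i)+O(h^2)$ and $w_j-w_i=hu_{ij}H_a'(T_i)+O(h^2)$. Up to $O(h^2)$, each of the two sums becomes a bounded multiple of
\[
h\,m'(T_i)\,\frac1{nh}\sum_{j\ne i}J(u_{ij}),\qquad J=uK\ \text{ or }\ J=u^2K'.
\]
Both functions $J$ are odd, so we may subtract $f(T_i)$ from the density in \eqref{kern}. The last average is then $O(\omega(T_i)+h)$. Thus
\begin{equation}\label{bias}
\|r_i\|+\|\tilde r_i\|=O\big(h\|m'(T_i)\|\,\omega(T_i)+h^2\big).
\end{equation}
Square, average over $i$, and apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem:rate}
The function $Q(\theta)=2L(\bT(\theta))/n$ attains its minimum on $\Theta$. Uniformly over its minimizers, $|\widehat\theta|=O_p(n^{-1/2}+b_n^2)$.
\end{lem}
\begin{proof}
\emph{Localization.} By Lemma~\ref{lem:S}, $Q$ is continuous on the compact set $\Theta$, and $B(\theta)$ is a bounded tame family. The inequality $Q(\widehat\theta)\le Q(0)$, together with \eqref{split} and Lemmas~\ref{lem:N} and \ref{lem:r}(b), gives
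\[
\|r(\widehat\theta)\|_n^2\le\|r(0)\|_n^2+O_p(\delta_n)=o_p(h^2).
\]
Hence $|\widehat\theta|=o_p(h)$ by Lemma~\ref{lem:r}(a).

\emph{Score.} By the chain rule,
\[
\nabla Q(0)=\frac2n\sum_i\{W_i-H(T_i)\}\,\partial_iL(\bT)+\frac2n\sum_iH(T_i)\,\partial_iL(\bT).
\]
Condition on $(T_i,Y_i)_{i\le n}$. This fixes the numbers $\partial_iL(\bT)$, which Lemma~\ref{lem:grad} bounds by $c_1$ with probability tending to one. Since $Y$ and $W$ are independent given $T$, the vectors $W_i-H(T_i)$ remain independent, bounded, and centered. By Chebyshev's inequality, the first term is $O_p(n^{-1/2})$.

Coordinate $a$ of the second term is $2\partial_wL(\bT)/n$, with $w$ as in Lemma~\ref{lem:r}(b). By \eqref{split}, it equals $2\langle r(0),\tilde r\rangle_n+N(\partial_wB)$, and $|\partial_wB|_*=O(1)$. Lemmas~\ref{lem:N} and \ref{lem:r}(b) now give
\begin{equation}\label{score}
\partial_{\theta_a}Q(0)=2\langle r(0),\tilde r\rangle_n+O_p(n^{-1/2})=O_p(b_n^2+n^{-1/2}).
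\end{equation}

\emph{Curvature.} Let $|\theta|\le h$, and use \eqref{der} with $w_i=\theta^\top W_i$. By Lemma~\ref{lem:S}, this derivative has norm $O(|\theta|/h)$ and varies by $O(|\theta|^2/h^2)$ along the segment from $\bT$ to $\bT(\theta)$. So, in the norm $|\cdot|_*$,
\[
S(\theta)=S(0)+\dot S_\theta+O(|\theta|^2/h^2),\qquad B(\theta)=B(0)+\dot B_\theta+O(|\theta|^2/h^2),
\]
where the dotted terms are linear in $\theta$ and of order $|\theta|/h$. Both $\dot S_\theta$ and the remainder for $S$ have zero row sums, and their entries vanish unless $|T_i-T_j|=O(h)$. Applying them to $\bm$ therefore gains a factor $h$:
\[
r(\theta)=r(0)+\dot r_\theta+O(|\theta|^2/h),\qquad \dot r_\theta=-\dot S_\theta\bm=O(|\theta|).
\]
On the sphere $|\theta|=\eta h$, Lemma~\ref{lem:r} yields $\|\dot r_\theta\|_n\ge c\eta h-O(\eta^2h)-o_p(h)$. Fix $\eta>0$ small enough. By linearity, with probability tending to one,
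\begin{equation}\label{curv}
\|\dot r_\theta\|_n\ge c|\theta|\quad\text{for all }\theta.
\end{equation}

Now apply Lemma~\ref{lem:N} to the bounded tame family $\{B(\theta)-B(0)-\dot B_\theta\}/(|\theta|^2/h^2+1/n)$. Expand $\|r(\theta)\|_n^2$ in \eqref{split}, using $\|r(0)\|_n=o_p(h)$ and $\delta_n=o(h^2)$. Uniformly over $|\theta|\le h$,
\begin{equation}\label{quad}
Q(\theta)-Q(0)=\theta^\top\nabla Q(0)+\|\dot r_\theta\|_n^2+O(|\theta|^3/h)+o_p(1)\big(|\theta|^2+1/n\big).
\end{equation}
At $\widehat\theta$ the left side is nonpositive and $|\widehat\theta|/h=o_p(1)$. By \eqref{curv}, $c|\widehat\theta|^2\le|\widehat\theta|\,|\nabla Q(0)|+1/n$ with probability tending to one. The lemma follows from \eqref{score}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm} and Corollary \ref{cor}}\label{app:thm}

Put $c_0=c_1z_0+1$ and work on the event of Lemma~\ref{lem:grad}. Let $(\beta,\gamma)\in\mathcal N(\rho_n)$. Since $\rho_n\to0$ and the true centers are distinct, $\gamma$ belongs to the parameter space and $\gamma_{C_i}$ is the center nearest to $\beta_i$. The index vectors $(\beta_i^\top Z_i)_i$ and $(\gamma_{C_i}^\top Z_i)_i$ both lie in the cube $\mathcal T$. By the mean value theorem, their losses differ by at most $c_1z_0\sum_i\|\beta_i-\gamma_{C_i}\|_1$. Hence, for every $\lambda\ge c_0$,
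\[
\psp(\beta,\gamma;\lambda)\ \ge\ \psis(\gamma)+\sum_{i=1}^n\|\beta_i-\gamma_{C_i}\|_1\ \ge\ \min_\Theta\psis .
\]
The second inequality is strict unless $(\beta,\gamma)$ is an oracle pair. Every oracle pair has zero penalty and attains the value $\min_\Theta\psis$. By Lemma~\ref{lem:rate}, with probability tending to one, oracle pairs exist and all of them lie in $\mathcal N(\rho_n/2)$. This proves the theorem.

For part (a) of the corollary, take $\rho_n=\phi_n$. This radius is $o(h^2)$ by \eqref{small}, and it dominates $n^{-1/2}+h^4$ by C1. For part (b), take $\rho_n=h^2$, which \eqref{small} permits, and note that $\mathcal N(\phi_n)\subset\mathcal N(h^2)$. \qed

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

Take $p=1$, a nonnegative kernel of the class used by TC, and two equally likely clusters with $\gamma_1^{\mathrm o}=(0,1)^\top$ and $\gamma_2^{\mathrm o}=(1,1)^\top$. In Cluster 1, let $X$ have a $C^\infty$ density on $\mathbb R$ that is positive exactly on $(-1,1)$. In Cluster 2, let $X$ be uniform on $[-4,2]$. Let $G(y,v)=y+vy(1-y)/4$ for $0\le y\le1$ and $|v|\le4$, and let $\Theta$ be a small disc. Then $W=I(C=2)(1,X)^\top$, the support of $T$ is $[-3,3]$, and $m'$ is a nonzero constant element of $L^2(F)$.

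On their supports, the densities $f_\theta$ are smooth and bounded below, and the conditional moments in A3 are smooth. Both clusters have positive conditional probability at every index value in $(-1,1)$. Hence $\E[\sigma(T)\mathrm{Var}(W\mid T)]$ is positive definite for every bounded positive function $\sigma$, which covers both matrices in A5. For the same reason, $T$ is a function of $T(\theta)$ only if $\theta_1+\theta_2x$ vanishes on an interval. This gives identifiability.

Apply Lemma~\ref{lem:r}(b) with $a=2$. Near both ends, $f=1/12$ and $H_2(v)=v-1$. For $0\le s\le1$, define
\[
\mu(s)=\frac{\int_{-s}^1uK(u)\,du}{\int_{-s}^1K(u)\,du},\qquad
\nu(s)=\frac{\int_{-s}^1u\{u-\mu(s)\}K'(u)\,du}{\int_{-s}^1K(u)\,du}.
\]
Integration by parts gives $\nu=s\mu'-\mu$. Since $\mu(1)=0$ and $\mu(0)>0$, it follows that $\int_0^1\mu\nu=-\frac32\int_0^1\mu^2<0$.

If $T_i$ is at distance $sh$ from an end, \eqref{kern} and \eqref{rr} give $(r_i,\tilde r_i)=\pm hm'\cdot(\mu(s),\nu(s))+O(h^2)$. For all other $i$, both terms are $O(h^2)$ by \eqref{bias}. Average over $i$ and use \eqref{score}, noting that $n^{-1/2}=o(h^3)$:
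\[
\partial_{\theta_2}Q(0)=-\kappa h^3+o_p(h^3),\qquad \kappa=\tfrac12\|m'\|^2\int_0^1\mu^2>0,\qquad |\nabla Q(0)|=O_p(h^3).
\]
For a small fixed $\eta>0$ and $\theta=(0,\eta h^3)^\top$, \eqref{quad} gives $Q(\theta)-Q(0)\le-\kappa\eta h^6/2$ with probability tending to one. On the other hand, $\phi_n=o(h^3)$, so \eqref{quad} gives $Q(\theta)-Q(0)=o_p(h^6)$ uniformly on $\Gamma_n$. With probability tending to one, $\Gamma_n$ therefore contains no minimizer of $Q$. \qed

\end{document}
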